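# A converse to the Features at Convergence Theorem: first-order optimality accounts for every algebraic law of learned features

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on feature learning looks for equations that tie the weights of a trained network to its activations and gradients. The Neural Feature Ansatz (NFA) is a conjectured equation of this kind. The Features at Convergence Theorem (FACT) is one that provably holds at critical points under weight decay. We determine all algebraic equations of this kind, for fully connected networks of any depth and widths trained on any number of samples. The activation may be tanh, the logistic function, or any member of a dense class of rational functions of an exponential. For almost every dataset, a polynomial identity holds at a nontrivial critical point only if it follows by substitution from first-order optimality and from the network's duplicated or dead neurons. Consequently, (a) FACT has a converse, (b) the NFA holds exactly in a hidden layer if and only if that layer has rank one, and (c) the rank of each hidden layer is determined by counting distinct neurons. The proof rests on the Ax–Schanuel theorem.

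## 1 Introduction

One way to understand learned representations is to find equations that they satisfy. The Neural Feature Ansatz [1] proposes that the Gram matrix $W^\top W$ of a layer is proportional to a power of the average gradient outer product. The equivariant NFA and the canonical representation hypothesis [2] propose further alignments between weights, gradients and activations.

Boix-Adsera, Mallinar, Simon and Belkin [3] derived such an equation, FACT, from first-order optimality. They asked whether FACT implies the NFA, and raised the possibility of relations that improve on FACT. They also designed a data distribution on which the NFA fails.

A designed counterexample leaves open that the NFA, or some undiscovered law, holds on typical data. Counting dimensions suggests that there should be many such laws, since a deep network has far more activations and gradients on its training set than the training set has coordinates. This leads to the question of this paper:

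> *Which exact laws do learned features obey, other than those supplied by first-order optimality?*

**We prove that, apart from duplicated and dead neurons, there are no other algebraic laws, even on a set of datasets of small positive measure.** The result covers all critical points with a nonzero first layer, whichever optimizer finds them. Our contributions are as follows.

1. **We classify the polynomial identities that hold at convergence.** They may involve the data, weights, activations and derivatives of all layers at once. For tanh networks, the inputs, the residuals and the activations of distinct neurons are algebraically independent; see Section 3.

2. **We prove a converse to FACT.** Every algebraic relation between a hidden layer's Gram matrix, its inputs, its loss gradients and the residuals follows from FACT, the chain rule, and the evident rank and duplication constraints; see Section 4.

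3. **We determine when the NFA is exact.** On almost every dataset, this happens only in hidden layers of rank one. In every other hidden layer, the two sides of the NFA do not even commute; see Section 5.

4. **We compute the rank of every hidden layer.** Weight decay lowers the exact rank below its generic value only by merging or removing neurons; see Section 5.

### 1.1 Related literature

**Theory of the NFA.** The NFA has been derived for deep linear networks, with a depth-dependent exponent [4, 5], and studied through alignment during training [6]. Counterexamples for particular nonlinear problems appear in [3, 5]. Our results apply to almost every dataset and to every algebraic candidate law.

**Complete lists of laws.** The closest work in spirit is that of Marcotte, Gribonval and Peyré [7], who ask whether the known conservation laws of gradient flow are the only ones; see also [8]. Those laws involve only the parameters and must hold for all data. Ours may involve the data and the activations, and need hold only at convergence and only for some datasets. Algebraic constraints imposed by the architecture alone are studied in [9, 10].

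**Duplicated neurons and transcendence.** Duplicated and dead neurons are the classical obstructions to identifying a tanh network [11, 12], and they form invariant sets of training [13]. In coupled dynamical systems, such sets are called synchrony subspaces [14]. Macintyre and Sontag [15] applied Schanuel's conjecture to decision problems for sigmoidal networks. We use its functional analogue, which is a theorem of Ax [16].

## 2 Training setup and background

**Training setup.** The inputs and labels are the rows of $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times c}$. The network has depth $L\ge2$ and widths $m_0=d,m_1,\dots,m_L=c$. It computes
$$H_0=X,\qquad Z_l=H_{l-1}W_l^\top+\beta\,\mathbf 1b_l^\top,\qquad H_l=\sigma(Z_l),$$
and its outputs $f(x_i)$ are the rows of $Z_L$. The constant $\beta\in\{0,1\}$ switches the biases off or on. The objective is $\frac1n\sum_i\ell_i+\frac\lambda2\|\theta\|^2$, where $\lambda>0$ is fixed and $\theta$ lists all weights and biases. We treat two tasks.

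- In *regression*, $\ell_i=\frac12\|f(x_i)-y_i\|^2$, and the dataset is $(X,Y)$.
- In *classification*, $c\ge2$ and $\ell_i$ is the cross-entropy. The one-hot labels $Y$ are fixed, with every class present, and the dataset is $X$.

In both cases the dataset is a point of some $\mathbb R^N$, and "almost every" refers to Lebesgue measure.

**Activations.** We assume that
$$\sigma(t)=\rho(e^{t/R})\qquad\text{and}\qquad\sigma'(0)\ne0,$$
where $R$ is a positive integer and $\rho$ is a real rational function with no pole in $(0,\infty)$. Examples are tanh, the logistic function, and the soft-capped SiLU $R\tanh(t/R)/(1+e^{-t})$. By the Weierstrass theorem, the class is dense in the continuous functions on any compact interval.

**First-order optimality.** Let $\Delta_l$ be the gradient of $-\frac1{n\lambda}\sum_i\ell_i$ with respect to $Z_l$. The scaled residual $A:=\Delta_L$ is $(Y-Z_L)/(n\lambda)$ in regression and $(Y-\operatorname{softmax}Z_L)/(n\lambda)$ in classification. It lies in a linear space $\mathcal R$, which is $\mathbb R^{n\times c}$ in regression and $\{A:A\mathbf 1=0\}$ in classification.

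Set $B_l=\Delta_l\Delta_l^\top$ and $K_l=H_lH_l^\top+\beta\mathbf 1\mathbf 1^\top$. A critical point is a solution of
$$W_l=\Delta_l^\top H_{l-1},\qquad b_l=\beta\Delta_l^\top\mathbf 1.\tag{2.1}$$
Substituting this into the backward and forward passes gives
$$\Delta_l=\sigma'(Z_l)\odot(B_{l+1}H_l)\qquad(l<L),\tag{2.2}$$
$$Z_l=K_{l-1}\Delta_l\qquad(l\le L).\tag{2.3}$$
A critical point is *nontrivial* if $W_1\neq0$. Trivial ones ignore the input. At a nontrivial one, every $\Delta_l$ is nonzero.

**FACT and the NFA.** For a fixed layer $l$, write $H=H_{l-1}$ and $M=W_l^\top W_l$. The rows of $G=-n\lambda\Delta_lW_l$ are the gradients $\nabla_h\ell_i$ with respect to the layer's input. Multiplying (2.1) by $W_l^\top$ gives the relation of [3],
$$M=-\tfrac1{n\lambda}G^\top H.\tag{FACT}$$
The NFA states that $M\propto\mathsf{AGOP}^s$ for some $s>0$, where $\mathsf{AGOP}=\frac1n\sum_i(\nabla_hf_i)(\nabla_hf_i)^\top$. The equivariant NFA states that $M\propto\mathsf{eNFA}:=\frac1nG^\top G$.

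**States and observables.** A *state* is an arbitrary tuple $(X,Z_1,\dots,Z_{L-1},A)$ with $A\in\mathcal R$. For any state, put $H_l=\sigma(Z_l)$, define the $\Delta_l$ from the top down by (2.2), and define the weights by (2.1). We do not impose (2.3), so a state need not come from a network.

An *observable* is a real polynomial in the entries of $X$, $A$ and the matrices $\sigma^{(k)}(Z_l)$, for $k\ge0$ and $l<L$. Consider any polynomial in the data, weights, pre-activations, activations, and derivatives of $f$ or $\ell_i$ on the training set. By (2.1)–(2.3) and the formula for $A$, it agrees with an observable at all critical points. It is therefore enough to decide which observables vanish.

**Duplicated and dead neurons.** A hidden neuron is *dead* if its column of $Z_l$ is zero and $\sigma(0)=0$. Two live neurons of a layer are *copies* if their columns are equal, or if their columns are opposite and $\sigma$ is odd. Let $k_l$ be the number of classes of copies in layer $l$. Let $E_l\subset\mathbb R^{m_l}$ be the span of the signed indicator vectors of these classes. Put $E_0=\mathbb R^d$ and $k_0=d$.

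Write $E^n$ for the space of matrices with $n$ rows, all in $E$. The states that retain the copies and dead neurons of $\theta$ form the vector space
$$\mathcal S(\theta)=\mathbb R^{n\times d}\times E_1^n\times\dots\times E_{L-1}^n\times\mathcal R.\tag{2.4}$$
Throughout this space, $H_l$ and $\Delta_l$ lie in $E_l^n$.

## 3 Every algebraic law follows from first-order optimality

Our main theorem says that no polynomial equation distinguishes a trained network from an arbitrary state with the same copies and dead neurons.

**Theorem 3.1 (Completeness).** *Fix the architecture, $n$, $\lambda$ and an observable $\Phi$. For almost every dataset, every nontrivial critical point $\theta$ satisfies*
$$\Phi\text{ vanishes at }\theta\quad\Longleftrightarrow\quad\Phi\text{ vanishes identically on }\mathcal S(\theta).$$

**Proof intuition.** Take regression with one scalar sample, one tanh neuron and no bias. With $h=\tanh z$, equations (2.2) and (2.3) read
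$$\operatorname{artanh}h=x^2A^2h(1-h^2).$$
This defines a surface in the variables $(x,A,h)$. No nonzero polynomial vanishes on its part with $h\ne0$, because the left side is a logarithm.

In general, first-order optimality makes the pre-activations rational functions of the inputs, the residuals and their own exponentials. This bounds a transcendence degree from above, and Ax's theorem gives a matching lower bound. Hence all algebraic relations come from linear relations with rational coefficients among the pre-activations. We then show, one layer at a time, that such linear relations come only from copies and dead neurons. The full proof is in Appendix B.

**Remark 3.2 (Algebraic independence).** For tanh, every $\sigma^{(k)}$ is a polynomial in $\sigma$. Apply the theorem to the countably many polynomials with rational coefficients. For almost every dataset and every nontrivial critical point, the entries of $X$, the free entries of $A$, and the $n(k_1+\dots+k_{L-1})$ activations of distinct neurons are algebraically independent over $\mathbb Q$.

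**Remark 3.3 (A zero-one law).** Among nontrivial critical points with given copies and dead neurons, a proposed identity holds either always or only on a null set of datasets. One can tell which without training: a nonzero observable is almost surely nonzero at a Gaussian random point of (2.4).

## 4 FACT is the only law of a single layer

FACT keeps only part of the information in (2.1), and it does not use the optimality of the other layers. We now show that nothing is lost when one restricts attention to the quantities that appear in FACT. We need the following lemma, proved in Appendix A.

**Lemma 4.1.** *Let $\theta$ be a nontrivial critical point and let $l<L$. For almost every value of $(Z_{l+1},\dots,Z_{L-1},A)$ in (2.4), the image of the map $Z_l\mapsto\Delta_l$ has nonempty interior in $E_l^n$.*

For a subspace $E$ and an integer $r$, consider tuples $(H,G,A,M)$ with
$$H\in E^n,\qquad A\in\mathcal R,\qquad M\succeq0,\qquad\operatorname{rank}M\le r,\qquad\ker M\subset\ker G.$$
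These conditions hold for any layer of rank at most $r$ whose inputs lie in $E$, trained or not. The last one is the chain rule. Let $\mathcal F(E,r)$ be the set of such tuples that also satisfy (FACT).

**Theorem 4.2 (Converse to FACT).** *Fix $l<L$ and a polynomial $P$. For almost every dataset, every nontrivial critical point satisfies*
$$P(H,G,A,M)=0\quad\Longleftrightarrow\quad P\text{ vanishes on all of }\mathcal F(E_{l-1},\operatorname{rank}W_l).$$

*Proof.* Put $r=\operatorname{rank}W_l$. The tuple of the critical point lies in $\mathcal F(E_{l-1},r)$, which gives one implication. For the other, Theorem 3.1 shows that
$$P\big(H,\,-n\lambda\Delta_l\Delta_l^\top H,\,A,\,H^\top\Delta_l\Delta_l^\top H\big)=0\tag{4.1}$$
on $\mathcal S(\theta)$. There $H$ ranges over a set with nonempty interior in $E_{l-1}^n$, and changing it affects neither $\Delta_l$ nor $A$. By Lemma 4.1, the polynomial identity (4.1) holds for all $H\in E_{l-1}^n$ and $\Delta_l\in E_l^n$, for almost every $A$. By continuity it holds for every $A$. Since $k_l\ge r$, we may replace $\Delta_l\Delta_l^\top$ by $DD^\top$ for any $D$ with at most $r$ columns.

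Now take any tuple in $\mathcal F(E_{l-1},r)$. Write $M=U\Lambda U^\top$ with $U^\top U=I$ and $\Lambda\succ0$, and set
$$D=-\tfrac1{n\lambda}GU\Lambda^{-1/2}.$$
By (FACT), $D^\top H=\Lambda^{1/2}U^\top$. Hence $H^\top DD^\top H=M$ and $-n\lambda DD^\top H=GUU^\top=G$. So $P$ vanishes at the tuple. ∎

**Remark 4.3 (Beyond polynomials).** Relations that use inverses, eigenvalues, rational matrix powers or fitted constants define semialgebraic sets. A semialgebraic subset of $\mathcal F(E,r)$ of smaller dimension lies in the zero set of a polynomial that does not vanish on $\mathcal F(E,r)$. So the theorem excludes these relations too.

Tuning the coefficients cannot make a false law arbitrarily accurate.

**Corollary 4.4.** *Suppose the dataset has a density, and training almost surely returns a critical point with $\operatorname{rank}W_1=r\ge1$. Fix $\eta>0$ and a degree bound. Among the polynomials within that bound, let $I$ be the subspace vanishing on $\mathcal F(\mathbb R^d,r)$. There is $\gamma>0$ such that every such polynomial $P\notin I$ satisfies, in the first layer,*
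$$\Pr\big(|P(H,G,A,M)|\le\gamma\operatorname{dist}(P,I)\big)\le\eta.$$

*Proof.* Use the Euclidean norm on coefficients. Elements of $I$ vanish at the trained tuple. If the claim fails, there are therefore unit vectors $P_j\perp I$ with $\Pr(|P_j|\le1/j)>\eta$. A subsequence converges to some $P\notin I$. The reverse Fatou lemma gives $\Pr(P=0)\ge\eta$, contradicting Theorem 4.2. ∎

## 5 The NFA is exact only in layers of rank one

If $W_l$ has rank one at a critical point, then $\mathsf{AGOP}$ and $\mathsf{eNFA}$ are multiples of $M$ by the chain rule. They are nonzero by FACT, so both ansätze hold. For hidden layers and almost every dataset, this is the only case in which they hold.

**Theorem 5.1.** *For almost every dataset, every nontrivial critical point and every $l<L$:*

*(a) $\operatorname{rank}W_l=\min(n,k_{l-1},k_l)$.*

*(b) If this rank is at least two, then $W_l^\top W_l$ commutes with none of $\mathsf{AGOP}$, $\mathsf{eNFA}$ and $H^\top H$. In particular, it is not a power, or any other spectral function, of any of them.*

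For example, when $n,d\ge2$, the NFA is exact in the first layer only if all live neurons of that layer are copies of one neuron.

*Proof.* We apply Theorem 3.1 to finitely many observables: the minors of $W_l$ and the entries of the three commutators.

(a) As in the proof of Theorem 4.2, a minor of $W_l=\Delta_l^\top H$ that vanishes at $\theta$ vanishes for all $\Delta_l\in E_l^n$ and $H\in E_{l-1}^n$. The largest rank of such a product is $\min(n,k_{l-1},k_l)$.

(b) Here $n,k_{l-1},k_l\ge2$. Fix the variables above layer $l$ as in Lemma 4.1. A neuron with pre-activation column $v\in\mathbb R^n$ contributes the column $\delta(v)=\sigma'(v)\odot B_{l+1}\sigma(v)$ to $\Delta_l$. Its outgoing weights are $\Delta_{l+1}^\top\sigma(v)$.

Let $\Gamma_i$ be the chain-rule expression for the Jacobian of $f(x_i)$ with respect to the pre-activations of layer $l+1$. It involves only the variables that we have fixed. The derivatives of the outputs with respect to our neuron form the vector
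$$j(v)=\big(\sigma'(v_i)\,\Gamma_i\Delta_{l+1}^\top\sigma(v)\big)_{i\le n}\in\mathbb R^{nc},$$
and $\delta(v)_i=\langle A_i,j(v)_i\rangle$. If $J$ has one such column for each neuron, then $\mathsf{AGOP}=\frac1nW_l^\top J^\top JW_l$.

Suppose that $M$ commutes with $\mathsf{AGOP}$ at $\theta$. Then it does so on $\mathcal S(\theta)$. The commutator is polynomial in $H$, so $H$ may be any element of $E_{l-1}^n$.

Let $e_1$ be the signed indicator of one class of layer $l$, and let $e_2$ be the sum of the indicators of the other classes. Let $U$ have two orthonormal columns in $E_{l-1}$. Take
$$Z_l=v_1e_1^\top+v_2e_2^\top,\qquad H=\tilde HU^\top,\qquad\tilde H\in\mathbb R^{n\times2}.$$
In the orthonormal bases $U$ and $(e_k/\|e_k\|)_{k=1,2}$, the matrix $W_l$ is the $2\times2$ matrix $w$ with rows $\|e_k\|\delta(v_k)^\top\tilde H$. The matrix $J^\top J$ is the Gram matrix $q$ of the vectors $\|e_k\|j(v_k)$. Commutation now reads
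$$w^\top(ww^\top q-q\,ww^\top)\,w=0.$$

By Lemma 4.1, $\delta(v_1)$ and $\delta(v_2)$ are linearly independent on a nonempty open set of pairs $(v_1,v_2)$. For such a pair, varying $\tilde H$ makes $w$ arbitrary and leaves $q$ unchanged. So $q$ commutes with every positive definite matrix, and is a multiple of the identity. Thus $\langle j(v_1),j(v_2)\rangle=0$ on an open set, and everywhere by analyticity. Taking $v_1=v_2$ gives $j\equiv0$ and hence $\delta\equiv0$, a contradiction.

For $\mathsf{eNFA}=n\lambda^2W_l^\top\Delta_l^\top\Delta_lW_l$, the same argument applies with $\delta$ in place of $j$.

For $H^\top H$, take $v_1=v_2=v$ with $\delta(v)\ne0$. Choose the columns of $\tilde H$ to be orthogonal to each other, of different lengths, and not orthogonal to $\delta(v)$. Then $M$ has rank one, and its range is not spanned by an eigenvector of $H^\top H$. So the two matrices do not commute. ∎

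## 6 Discussion

For the networks considered here, the search for exact algebraic laws at convergence ends with first-order optimality, and for a single layer it ends with FACT. Any improvement must be approximate, asymptotic, transcendental, or restricted to a null set of datasets.

This is consistent with the high correlations reported for the NFA, since Corollary 4.4 gives no bound that is uniform in the size of the problem. Explaining those correlations requires assumptions on the data. The mixture idea of [3] shows this for any architecture with the square loss. Append $n'$ points labelled by a global minimizer, and multiply $\lambda$ by $n/(n+n')$. The same parameters remain a global minimizer, while the appended points come to determine the AGOP.

Some hypothesis on the activation is needed. Bias-free two-layer ReLU networks satisfy $\|W_1\|_F=\|W_2\|_F$ at critical points. This identity fails on general states, where scaling $X$ changes $W_1$ and leaves $W_2$ fixed. So Theorem 3.1 is false as stated for ReLU. We do not treat uncapped SiLU or GELU, for which the weights are no longer rational in the exponentials of the pre-activations. Those activations, and convolutional and attention layers, remain open.

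## Appendix A. Proof of Lemma 4.1

Call a subspace of $\mathbb R^m$ a *pattern* if it has a basis of vectors with entries in $\{0,\pm1\}$ and disjoint supports. We normalize each basis vector to have an entry $+1$. We prove the lemma for any space $\mathcal S$ of the form (2.4) in which the $E_l$ are nonzero patterns and
$$\Delta_l\in E_l^n\quad\text{throughout }\mathcal S,\text{ for all }l<L.\tag{A.1}$$
Appendix B uses this more general form.

By (A.1), the map $Z_l\mapsto\Delta_l$ is a product of copies of
$$\delta(v)=\sigma'(v)\odot B_{l+1}\sigma(v),$$
one for each basis vector of $E_l$. The Jacobian determinant of $\delta$ is jointly analytic in $v$ and the variables above layer $l$. It suffices to find one point where it is nonzero. We use downward induction on $l$.

**1. Make $B_{l+1}$ rank one.** We claim that the upper variables can be chosen so that $B_{l+1}=gg^\top$ with every $g_i\ne0$. If $l=L-1$, take $A=\mathbf 1e^\top\in\mathcal R$ with $e\neq0$. Otherwise, the induction hypothesis provides a vector $v$ whose image $g'$ under the column map of layer $l+1$ has no zero entry. Take $Z_{l+1}=ve^\top$, where $e$ is the sum of the basis vectors of $E_{l+1}$. By (A.1), $\Delta_{l+1}=g'e^\top$, so $g=\|e\|g'$ works.

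**2. Compute the determinant.** Put $\tau=g^\top\sigma(v)$. The Jacobian of $\delta$ is
$$\tau\operatorname{diag}(g\odot\sigma''(v))+(g\odot\sigma'(v))(g\odot\sigma'(v))^\top.$$
A nonconstant rational function of $e^{t/R}$ has an imaginary period, so it is not a polynomial. In particular $\sigma''\not\equiv0$. For almost every $v$, the determinant equals
$$\tau^{n-1}\prod_i\big(g_i\sigma''(v_i)\big)\cdot\sum_ig_i\,\phi(v_i),\qquad\phi=\sigma+\frac{(\sigma')^2}{\sigma''}.$$
This vanishes identically only if $\phi$ is a constant $C$. In that case $((\sigma-C)^2)''=0$. A nonnegative affine function on $\mathbb R$ is constant, so $\sigma$ would be constant. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Reduction to a branch of critical points

Consider the set of pairs (dataset, $\theta$) such that $\theta$ is a nontrivial critical point at which $\Phi$ vanishes. It is semianalytic, and therefore a countable union of real-analytic submanifolds [17, §2]. By Sard's theorem, almost every dataset is a regular value of the projection from each of these manifolds to $\mathbb R^N$.

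Over such a dataset, the implicit function theorem places every point of the set on a *branch*. By this we mean an analytic family of nontrivial critical points, indexed by the datasets in an open ball $\Omega\subset\mathbb R^N$. The observable $\Phi$ vanishes along the branch.

**Proposition B.1.** *For every branch there are nonzero patterns $E_1,\dots,E_{L-1}$ such that the corresponding space $\mathcal S$ in (2.4) has these properties.*

*(i) It contains the states of the branch.*

*(ii) Every observable that vanishes on the branch vanishes on $\mathcal S$.*

*(iii) A coordinate vanishes on $E_l$ only if $\sigma(0)=0$. A basis vector of $E_l$ has entries of both signs only if $\sigma$ is odd.*

A pattern is cut out by equations $e_u=0$ and $e_u=\pm e_{u'}$. By (i) and (iii), these equations describe dead neurons or copies at every point $\theta$ of the branch. Hence $\mathcal S(\theta)\subset\mathcal S$, and (ii) gives the forward implication of Theorem 3.1. The reverse implication holds because $\mathcal S(\theta)$ contains the state of $\theta$.

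We now fix a branch and prove the proposition.

### B.2 The activations decouple from the data

**Theorem B.2 (Ax [16, Theorem 3]).** *Let $F$ be a field of characteristic zero with derivations $D_1,\dots,D_N$, and let $C$ be their common field of constants. Suppose that $\zeta_1,\dots,\zeta_\nu\in F$ are $\mathbb Q$-linearly independent modulo $C$. Suppose that nonzero elements $t_1,\dots,t_\nu\in F$ satisfy $D_kt_j=t_jD_k\zeta_j$ for all $j,k$. Then*
$$\operatorname{trdeg}_CC(\zeta,t)\ge\nu+\operatorname{rank}(D_k\zeta_j).$$

Split the variables into two groups.

- In regression, let $a=(X,A)$ and $z=(Z_1,\dots,Z_{L-1})$.
- In classification, let $a=X$ and $z=(Z_1,\dots,Z_L)$, and regard $A$ as a function of $Z_L$.

In both cases $a\in\mathbb R^N$, and $(a,z)$ determines a state. Every observable has the form $P(a,e^{z/R})/Q(e^{z/R})$, where $P,Q$ are polynomials and the denominator is nonzero for all real $z$.

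Let $T(a,z)=(K_{l-1}\Delta_l)_l$, with one component for each layer in $z$. Its entries are observables, and $z=T(a,z)$ on the branch by (2.3). The coordinates of the dataset are also given by observables on the branch, since $Y=(K_{L-1}+n\lambda I)A$ in regression.

Consider all equations $\langle q,z\rangle=\kappa$, with $q$ rational and $\kappa$ real, that hold along the branch. Let $\mathcal Z$ be the affine space they define.

**Lemma B.3.** *An observable that vanishes on the branch vanishes on $\mathbb R^N\times\mathcal Z$. In particular,*
$$T(\mathbb R^N\times\mathcal Z)\subset\mathcal Z.\tag{B.1}$$

*Proof.* Let $F$ be the fraction field of the real-analytic functions on $\Omega$, with the $N$ partial derivatives. Its field of constants is $\mathbb R$.

Choose coordinates $\zeta_1,\dots,\zeta_\nu$ of $z$ that form a basis, modulo constants, of the $\mathbb Q$-span of all its coordinates. Then $z=z_0+V\zeta$ on the branch for a rational matrix $V$, and $\mathcal Z=z_0+V\mathbb R^\nu$. After dividing $\zeta$ by a positive integer, we may assume that $V/R$ has integer entries. Put $t_j=e^{\zeta_j}$. Each entry of $e^{z/R}$ is now a positive constant times a Laurent monomial in $t$.

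It follows that the subfield $\mathbb R(a,t)$ of $F$ contains every observable. In particular, it contains $\zeta$ and the coordinates of the dataset.

Let $\varrho$ be the rank over $F$ of the gradients of the $\zeta_j$. Theorem B.2 gives $\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta,t)\ge\nu+\varrho$. Choose $N-\varrho$ coordinates of the dataset whose gradients are independent modulo those of $\zeta$. These coordinates are algebraically independent over $\mathbb R(\zeta,t)$. Indeed, if one were algebraic over the field generated by $\zeta$, $t$ and the others, differentiating its minimal polynomial would put its gradient in the span of their gradients. Therefore
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(a,t)\ge N+\nu.$$
This field has $N+\nu$ generators, so they are algebraically independent.

On $\mathbb R^N\times\mathcal Z$, parametrized by $(a,\zeta)$, the numerator of an observable is a polynomial in $a$ and $t^{\pm1}$. If it vanishes on the branch, it is therefore the zero polynomial. Applying this to the observables $\langle q,T\rangle-\kappa$ gives (B.1). ∎

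### B.3 Linear relations come from copies and dead neurons

We use an elementary fact about entrywise powers.

**Lemma B.4.** *A subspace $E\subset\mathbb R^m$ that is closed under entrywise $p$-th powers, for some integer $p\ge2$, is a pattern.*

*Proof.* By polarization, $E$ is closed under entrywise products of $p$ elements. So if $e\in E$, then $e\odot Q(e^{\odot 2(p-1)})\in E$ for every polynomial $Q$.

Choose $e\in E$ so that it satisfies an equation $e_u=0$ or $e_u=\pm e_{u'}$ only if all of $E$ does. For each nonzero value $\tau$ of $|e_u|$, interpolation gives a vector of $E$ that equals $\operatorname{sign}(e_u)$ where $|e_u|=\tau$ and is zero elsewhere. By the choice of $e$, these vectors span $E$. ∎

*Proof of Proposition B.1.* We prove the following statement by induction on $l=1,\dots,L$.

> $(\ast_l)$ There are nonzero patterns $E_1,\dots,E_{l-1}$ and an affine space $\mathcal Z_{\ge l}$ with $\mathcal Z=E_1^n\times\dots\times E_{l-1}^n\times\mathcal Z_{\ge l}$. As layer $l-1$ varies over $E_{l-1}^n$, the differences of values of $K_{l-1}$ span the symmetric $n\times n$ matrices.

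Here layer $0$ means $X$. The statement $(\ast_1)$ holds because $XX^\top$ can equal any $vv^\top$. Assume $(\ast_l)$ for some $l<L$.

**1. Split off layer $l$.** Take a point of $\mathbb R^N\times\mathcal Z$ and vary only layer $l-1$. This changes neither $\Delta_l$ nor the components of $T$ above $l$. By (B.1) and $(\ast_l)$, the vector $(K\Delta_l,0,\dots,0)$ lies in the direction space of $\mathcal Z_{\ge l}$ for every symmetric $K$.

Let $\mathcal V$ consist of all $Z$ such that $(Z,0,\dots,0)$ lies in that direction space. It is a linear space defined over $\mathbb Q$, and
$$K\Delta_l\in\mathcal V\quad\text{for all symmetric }K,\text{ throughout }\mathbb R^N\times\mathcal Z.\tag{B.2}$$
In particular, $Z_l=K_{l-1}\Delta_l\in\mathcal V$ along the branch. By the definition of $\mathcal Z$, we then have $Z_l\in\mathcal V$ on all of $\mathcal Z$. Hence $\mathcal Z_{\ge l}=\mathcal V\times\mathcal Z_{\ge l+1}$ for some affine space $\mathcal Z_{\ge l+1}$.

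**2. Find patterns inside $\mathcal V$.** For $v\in\mathbb R^n$, let $E(v)=\{e:ve^\top\in\mathcal V\}$. Taking $K=vv^\top$ in (B.2) gives
$$\Delta_l^\top v\in E(v)\quad\text{throughout }\mathbb R^N\times\mathcal Z.\tag{B.3}$$

Freeze $A$ and the layers above $l$ at one point of the branch. Then $B=B_{l+1}$ is nonzero and positive semidefinite. The columns of $\Delta_l$ are the images of the columns of $Z_l$ under
$$\delta=\nabla\psi,\qquad\psi(v)=\tfrac12\sigma(v)^\top B\sigma(v).$$
Choose $i$ with $B_{ii}>0$. On the $i$-th coordinate axis, $\psi$ has the form
$$\tfrac12B_{ii}(\sigma(t)+\kappa)^2+\text{constant},\tag{B.4}$$
which is not a polynomial in $t$. So for some $p\ge2$, the homogeneous Taylor term $\psi_{p+1}$ of $\psi$ at the origin is nonzero.

Let $e\in E(v)$ and take $Z_l=\varepsilon ve^\top\in\mathcal V$. The $u$-th entry of $\Delta_l^\top v$ is
$$v^\top\nabla\psi(\varepsilon e_uv)=\sum_{k\ge1}k\,\psi_k(v)\,(\varepsilon e_u)^{k-1}.$$
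By (B.3), the coefficient of $\varepsilon^p$ lies in $E(v)$. Thus $E(v)$ is closed under $p$-th powers whenever $\psi_{p+1}(v)\ne0$. By Lemma B.4, $E(v)$ is a pattern for almost every $v$.

**3. Identify $\mathcal V$.** There are finitely many patterns, and a finite union of proper subspaces has measure zero. So for some pattern $E_l$, the vectors $v$ with $E(v)=E_l$ span $\mathbb R^n$. This gives $E_l^n\subset\mathcal V$, and (B.3) gives
$$\Delta_l\in E_l^n\quad\text{throughout }\mathbb R^N\times\mathcal Z.\tag{B.5}$$
Therefore $Z_l=K_{l-1}\Delta_l\in E_l^n$ along the branch. Patterns are defined over $\mathbb Q$, so the same holds on $\mathcal Z$. Hence $\mathcal V=E_l^n$. Also $E_l\ne0$, because $\Delta_l\ne0$ on the branch.

**4. Complete the induction.** Suppose that a basis vector of $E_l$ has entries of both signs. Then (B.5) gives $\delta(-v)=-\delta(v)$, so $\psi$ is even. By (B.4) and analyticity, $\sigma+\kappa$ is even or odd. Since $\sigma'(0)\neq0$, we conclude that in this case
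$$\sigma-\sigma(0)\text{ is odd}.\tag{B.6}$$

Now let $e$ be any basis vector of $E_l$, and take $Z_l=ve^\top$. Using (B.6) if $e$ has both signs, we get
$$H_l=\sigma(0)\mathbf 1\mathbf 1^\top+he^\top,\qquad h=\sigma(v)-\sigma(0)\mathbf 1.$$
The vector $h$ covers a neighbourhood of $0$. Viewing $K_l$ as a function of $h$, we have
$$K_l(h)+K_l(-h)-2K_l(0)=2\|e\|^2hh^\top.$$
These matrices span the symmetric matrices, which proves $(\ast_{l+1})$.

**5. Treat the output layer.** In regression, $(\ast_L)$ and Lemma B.3 already give (i) and (ii).

In classification, Step 1 also applies with $l=L$. It shows that $\mathcal Z_{\ge L}$ is a linear space $\mathcal V$, and that $KA(Z)\in\mathcal V$ for every $Z\in\mathcal V$ and every symmetric $K$. Along the branch $Z_L\mathbf 1=K_{L-1}A\mathbf 1=0$, so $\mathcal V\subset\mathcal R$. For $Z\in\mathcal R$,
$$n\lambda A(\varepsilon Z)=\big(Y-\tfrac1c\mathbf 1\mathbf 1^\top\big)-\tfrac\varepsilon cZ+O(\varepsilon^2).$$
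So $\mathcal V$ contains $Y-\frac1c\mathbf 1\mathbf 1^\top$ and is closed under left multiplication by symmetric matrices. These generate the algebra of all $n\times n$ matrices. Since every class is present, the rows of $Y-\frac1c\mathbf 1\mathbf 1^\top$ span $\mathbf 1^\perp$. Hence $\mathcal V=\mathcal R$.

The residual $A$ therefore covers an open subset of $\mathcal R$, independently of the other variables. Observables are polynomial in $A$, so their identities extend to all $A\in\mathcal R$. This gives (i) and (ii).

**6. Determine when zeros and signs occur.** By (B.5) and (ii), the space $\mathcal S$ satisfies (A.1). Suppose that a coordinate vanishes on $E_l$, or that a basis vector has both signs. Taking $Z_l=0$ in (A.1) then gives
$$0=\delta(0)=\sigma'(0)\,\sigma(0)\,B_{l+1}\mathbf 1$$
for all values of the upper variables.

However, $\Delta_{l+1}^\top\mathbf 1\ne0$ somewhere on $\mathcal S$. This is clear if $l+1=L$, and it follows from Appendix A otherwise. At such a point $B_{l+1}\mathbf 1\ne0$, so $\sigma(0)=0$. Together with (B.6), this proves (iii). ∎

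## References

[1] A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.

[2] L. Ziyin, I. Chuang, T. Galanti, T. Poggio. Formation of representations in neural networks. *ICLR*, 2025.

[3] E. Boix-Adsera, N. Mallinar, J. B. Simon, M. Belkin. The Features at Convergence Theorem: a first-principles alternative to the Neural Feature Ansatz for how networks learn representations. arXiv:2507.05644.

[4] A. Radhakrishnan, M. Belkin, D. Drusvyatskiy. Linear Recursive Feature Machines provably recover low-rank matrices. *PNAS*, 2025.

[5] E. Tansley, E. Massart, C. Cartis. On the Neural Feature Ansatz for deep neural networks. Preprint, 2025.

[6] D. Beaglehole, I. Mitliagkas, A. Agarwala. Feature learning as alignment: a structural property of gradient descent in non-linear neural networks. *TMLR*, 2024.

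[7] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*, 2023.

[8] Beyond homogeneity: a classification of conservation laws in neural networks. arXiv:2612.50600.

[9] Y. Alexandr, G. Montúfar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867.

[10] K. Filom, K. P. Kording, R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.

[11] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.

[12] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.

[13] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

[14] M. Golubitsky, I. Stewart. Nonlinear dynamics of networks: the groupoid formalism. *Bulletin of the AMS*, 2006.

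[15] A. Macintyre, E. D. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.

[16] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93:252–268, 1971.

[17] E. Bierstone, P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67:5–42, 1988.
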